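\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}
\newenvironment{proofof}[1]{\noindent {\bf Proof of #1:}\quad}{\qed\par\vskip 4mm\par}

\begin{document}

\title{On Swap Dynamics in Trees:\\ A Short Proof and a Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the \textsc{Max} Swap Game of Alon et al.~[SPAA'10], the vertices of a network are selfish agents who exchange one incident edge at a time to reduce their maximum distance to the others. Kawald and Lenzner~[SPAA'13] proved that, if the initial network is a tree on $n$ vertices, every sequence of improving moves ends after $\mathcal{O}(n^3)$ steps.

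We give a self-contained proof of this theorem in less than a page. It rests on one observation: an improving swap in a tree can hurt another agent only if it shrinks the diameter. Hence $n^2$ times the diameter plus the social cost is an integer potential of size less than $n^3$.

We also show that the cubic bound is tight, including its leading constant. If an adversary picks the initial tree and the improving moves, which need not be best responses, then the longest run has $n^3/12-\mathcal{O}(n^2)$ steps. The same holds for the asymmetric version, where only the owner of an edge may swap it.
\end{abstract}

\bigskip
\noindent{\bf Keywords}: Network Creation Games, Swap Games, Game Dynamics, Potential Functions, Trees

\section{Introduction}
Many communication networks have no designer. They are shaped by participants who rewire their own links whenever this pays off for them. Network Creation Games, which go back to Fabrikant et al.~\cite{Fab03}, model this situation, and their equilibria describe networks that nobody wants to change. Such equilibria are most convincing if the agents reach them on their own, and soon.

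Kawald and Lenzner~\cite{KL13} studied this question for a range of these games. Their central convergence theorem says that agents who minimize their maximum distance by swapping edges in a tree always settle down after $\mathcal{O}(n^3)$ moves. The difficulty is that a move which helps one agent can make many others much worse off, so the social cost is not a measure of progress. We show that a classical fact about farthest vertices in trees removes this difficulty in a few lines.

\subsection{Models and Definitions}
A network is a simple undirected graph whose $n$ vertices are the agents. In the \emph{Swap Game} (SG)~\cite{ADHL13}, a \emph{move} of agent $v$ replaces an incident edge $vu$ by a new edge $vw$. In the \emph{Asymmetric Swap Game} (ASG)~\cite{MS12}, each edge belongs to one of its endpoints. Only this owner may swap the edge, and she owns the new edge afterwards.

Let $d_G$ be the shortest path distance in $G$. The \emph{cost} of agent $v$ is
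$$c_G(v)=\max_{x} d_G(v,x)$$
in the \textsc{Max}-version and $\sum_x d_G(v,x)$ in the \textsc{Sum}-version. It is infinite if $G$ is disconnected. We mean the \textsc{Max}-version unless we say otherwise. The \emph{diameter} and the \emph{social cost} of $G$ are then
$$D(G)=\max_v c_G(v) \qquad\text{and}\qquad S(G)=\sum_v c_G(v).$$
A move is \emph{improving} if it strictly lowers the cost of the agent who makes it, and a network without improving moves is \emph{stable}. A \emph{run} is any sequence of improving moves. There is no restriction on who moves next or on which improving move she selects. An improving move keeps a connected network connected and preserves the number of edges, so a run that starts in a tree visits only trees.

\subsection{Potential Functions and Convergence}
A \emph{generalized ordinal potential} is a real function on networks that strictly decreases with every improving move. A finite game has one exactly if all its runs are finite~\cite{MS96}. Following~\cite{KL13}, such a game is called a FIPG, for the finite improvement property, and a poly-FIPG if the length of its runs is polynomially bounded. A potential with values in $\{0,\dots,n^3-1\}$ proves both properties at once.

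\subsection{Related Work}
Alon et al.~\cite{ADHL13} introduced the SG and showed that stable trees have diameter at most $2$ in the \textsc{Sum}-version and at most $3$ in the \textsc{Max}-version. Lenzner~\cite{L11} proved that the \textsc{Sum}-SG on trees converges in $\mathcal{O}(n^3)$ steps, with the sum of all distances as potential.

The corresponding result for the \textsc{Max}-SG is Theorem~2.1 of Kawald and Lenzner~\cite{KL13}. Their proof has two stages. First, the sorted vector of all costs is shown to decrease lexicographically, which makes all runs finite. Second, they bound the number of moves between two drops of the diameter. This stage fixes a longest path that survives longest in the run, and it uses the structure of center-vertices and the above result on stable trees. The same paper treats a faster move policy and shows that convergence can fail outside trees. We do not revisit those results.

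Yoshimura and Yamauchi~\cite{YY19} extended the theorem to pessimistic agents with local information. They report that the first stage needs a small correction and prove it anew, but they refer to~\cite{KL13} for the number of moves. We know of no other proof of the cubic bound for the \textsc{Max}-SG, and of no earlier matching lower bound.

\subsection{Our Contribution}
Section~\ref{sec_proof} contains the complete new proof of the theorem of Kawald and Lenzner. It examines a single swap and yields an explicit potential of cubic size. It needs no sorted cost vector, no center-vertices, no surviving path, no separate termination argument and no knowledge of the stable trees.

The idea of measuring progress first by the diameter and then by the agents' costs is due to~\cite{KL13}. Part~(i) of our Lemma~\ref{lem_swap} is their Corollary~2.3, and a form of part~(ii) appears inside the proof of their Lemma~2.10. Our contribution is to see that (ii) is an immediate consequence of (i) and of the fact behind the classical two-sweep algorithm for the diameter of a tree~\cite{H73,Bul02}, and that nothing else is required. We prove all ingredients here.

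The remaining sections are not needed for this proof. In Section~\ref{sec_tight} we show that the longest run of the \textsc{Max}-SG on $n$-vertex trees has $n^3/12-\mathcal{O}(n^2)$ moves. The calculation in~\cite{KL13} already gives an upper bound with this leading term, so the new part is the lower bound. Section~\ref{sec_asg} transfers both bounds to the \textsc{Max}-ASG on trees.

\section{Dynamics in \textsc{Max} Swap Games on Trees}
\subsection{Convergence}\label{sec_proof}
We prove the theorem of Kawald and Lenzner in the following explicit form.

\begin{theorem}\label{thm_main}
On $n$-vertex trees, the function
$$\Phi(T)=n^2 D(T)+S(T)$$
is a generalized ordinal potential for the \textsc{Max}-SG, and every run has fewer than $n^3$ moves. Thus the agents always reach a stable tree within $\mathcal{O}(n^3)$ steps, and the game on trees is a poly-FIPG.
\end{theorem}

\noindent We start with the classical fact.

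\begin{lemma}[\cite{H73,Bul02}]\label{lem_far}
If $z$ is a vertex farthest from some vertex $y$ of a tree $T$, then $c_T(z)=D(T)$.
\end{lemma}
\begin{proof}
Write $d=d_T$. Let $p,q$ be the ends of a longest path, and let $r$ be the vertex of this path nearest to $y$. The path from $r$ to $z$ shares no edge with at least one of the paths from $r$ to $p$ and from $r$ to $q$, say with the latter. Since $r$ lies on the path from $y$ to $p$,
$$d(r,p)=d(y,p)-d(y,r)\le d(y,z)-d(y,r)\le d(r,z).$$
Hence $d(q,z)=d(q,r)+d(r,z)\ge d(q,r)+d(r,p)=D(T)$.
\end{proof}

Now let agent $v$ improve by swapping $vu$ to $vw$, which turns the tree $T$ into the tree $T'$. We write $d,c$ for distances and costs in $T$, and $d',c'$ for those in $T'$. Deleting $vu$ splits the vertices of $T$ into a side $A$ containing $v$ and a side $B$ containing $u$ and $w$. The swap does not change the distance between two vertices on the same side.

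\begin{lemma}\label{lem_swap}
\mbox{}
\begin{itemize}
\item[(i)] Every agent $x\in A$ has $c'(x)<c(x)$.
\item[(ii)] If some agent $y$ has $c'(y)>c(y)$, then $D(T')<D(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $b$ be farthest from $v$ in $T$. The improving swap brings $b$ closer to $v$, so $b\in B$. Hence the path from $x$ to $b$ in $T$ passes through $v$, and
$$c'(x)\le d'(x,v)+c'(v)<d(x,v)+c(v)=d(x,b)\le c(x).$$

(ii) By (i), we have $y\in B$. Let $z$ be farthest from $y$ in $T'$. Then $d'(y,z)>c(y)\ge d(y,z)$, so $z\in A$. Lemma~\ref{lem_far}, applied to $T'$, and part~(i) give
$$D(T')=c'(z)<c(z)\le D(T).$$
\end{proof}

\begin{proofof}{Theorem~\ref{thm_main}}
All costs are less than $n$, so $0\le S<n^2$, and $\Phi$ is an integer with $0\le\Phi<n^3$. If an improving move lowers the diameter, then $n^2D$ falls by at least $n^2$ while $S$ grows by less than $n^2$. Otherwise no cost rises, by Lemma~\ref{lem_swap}(ii). Then $D$ does not rise, and $S$ falls because the mover's cost does. In both cases $\Phi$ decreases.
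\end{proofof}

\subsection{The Worst-Case Number of Moves}\label{sec_tight}
A sum of costs that ranges over $\Theta(n^2)$ values for each of $\Theta(n)$ diameters may look wasteful. We show that a run can really use this range again and again.

\begin{theorem}\label{thm_tight}
Let $n\ge 3$, and let $N(n)$ be the maximum length of a run of the \textsc{Max}-SG that starts in an $n$-vertex tree. Then
$$\frac{n^3}{12}-\mathcal{O}(n^2)\le N(n)<\frac{n^3}{12}.$$
\end{theorem}

\noindent We prove the two bounds separately. The upper bound is a static version of the count in~\cite[Lemma~2.10]{KL13}.

\begin{lemma}\label{lem_upper}
For $n\ge3$, we have $N(n)<n^3/12$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm_main}, no pair $(D(T),S(T))$ occurs twice in a run, so it suffices to count these pairs. Let $T$ have diameter $D$, where $2\le D\le n-1$, and let $p_0\dots p_D$ be a longest path. Agent $p_i$ has cost exactly $\max\{i,D-i\}$, since a longer path starting at $p_i$ could be extended to $p_0$ or to $p_D$ and would then be longer than $D$. The total cost on the path therefore depends only on $D$. Each of the other $n-D-1$ agents reaches both $p_0$ and $p_D$ through a common vertex $p_i$, so her cost lies between $\lceil D/2\rceil+1$ and $D$. For fixed $D$, the social cost thus takes at most
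$$(n-D-1)\bigl(\lfloor D/2\rfloor-1\bigr)+1\le (n-D)\frac D2$$
values. Finally, $\sum_{D=1}^{n-1}(n-D)D/2=(n^3-n)/12$.
\end{proof}

For the lower bound, many leaves walk from one end of a long path to its middle. One swap then reverses half of the path. This shortens the path by only one edge, but it carries all these leaves back to the end.

\begin{lemma}\label{lem_lower}
There is a run with $n^3/12-\mathcal{O}(n^2)$ moves that starts in the path on $n$ vertices.
\end{lemma}
\begin{proof}
All trees in the run consist of a path $p_0\dots p_D$, the \emph{spine}, and $n-D-1$ further leaves, the \emph{legs}, each attached to one of $p_1,\dots,p_{D-1}$. We call $i$ the \emph{position} of $p_i$. In such a tree, $p_i$ has cost $\max\{i,D-i\}$, and a leg at $p_i$ has cost $1+\max\{i,D-i\}$.

Call the tree \emph{$D$-ready} if all legs are attached to $p_1$, except possibly one that is attached to $p_{\lfloor D/2\rfloor+1}$. The initial path is $(n-1)$-ready. For $D\ge4$, the following \emph{round $D$} turns a $D$-ready tree into a $(D-1)$-ready tree. Put $m=\lceil D/2\rceil$, so that $m+2\le D$.

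\medskip
\noindent\textbf{Step 1.} Each leg at $p_1$ swaps her edge along the sequence $p_1,p_2,\dots,p_{\lfloor D/2\rfloor-1},p_m$. Her cost takes the values $D,D-1,\dots,m+2,m+1$, so she makes $\lfloor D/2\rfloor-1$ improving moves. If there is an exceptional leg and $D$ is odd, she is already at $p_m$. If $D$ is even, she moves from $p_{m+1}$ to $p_m$, which lowers her cost from $m+2$ to $m+1$. Now all legs are at $p_m$.

\medskip
\noindent\textbf{Step 2.} Agent $p_{m+2}$ swaps her edge from $p_{m+1}$ to $p_1$. As the new spine we take
$$p_{m+1},\,p_m,\,\dots,\,p_1,\,p_{m+2},\,\dots,\,p_D,$$
which has length $D-1$. The old legs now hang at position $1$, and $p_0$ has become a leg at position $m=\lfloor (D-1)/2\rfloor+1\le D-2$. So the new tree is $(D-1)$-ready. The mover now has position $m+1$, and her cost has dropped from $m+2$ to $m+1$.

\medskip
We play the rounds $D=n-1,\dots,4$. At least $n-D-2$ legs start round $D$ at position $1$, so the number of moves is at least
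$$\sum_{D=4}^{n-2}(n-D-2)\bigl(\lfloor D/2\rfloor-1\bigr)=\sum_{D=1}^{n-1}(n-D)\frac D2-\mathcal{O}(n^2)=\frac{n^3}{12}-\mathcal{O}(n^2).$$
\end{proof}

\noindent Lemmas~\ref{lem_upper} and~\ref{lem_lower} prove Theorem~\ref{thm_tight}. The legs in Step~1 deliberately improve as slowly as possible, so the lower bound says nothing about runs that consist of best responses.

\section{Dynamics in Asymmetric Swap Games on Trees}\label{sec_asg}
Edge-ownership only removes moves, so upper bounds for the SG also hold for the ASG. This gives the following statement, which is known from~\cite{L11,KL13}.

\begin{corollary}\label{cor_all}
In the SG and in the ASG, in both the \textsc{Max}- and the \textsc{Sum}-version, every run that starts in an $n$-vertex tree has fewer than $n^3$ moves.
\end{corollary}
\begin{proof}
For the \textsc{Max}-version this is Theorem~\ref{thm_main}. For the \textsc{Sum}-version we recall the argument of~\cite{L11}. Let $v$ make an improving swap, and define $A$ and $B$ as in Section~\ref{sec_proof}. For $x\in A$ and $y\in B$ we have $d'(x,y)-d(x,y)=d'(v,y)-d(v,y)$, and all other distances stay the same. So the sum of the distances over all unordered pairs, a nonnegative integer below $n^3$, falls by $|A|$ times the gain of~$v$.
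\end{proof}

For the lower bound we have to check that suitable owners exist.

\begin{corollary}\label{cor_asg}
The longest run of the \textsc{Max}-ASG on $n$-vertex trees, taken over all initial trees and all choices of owners, has $n^3/12-\mathcal{O}(n^2)$ moves.
\end{corollary}
\begin{proof}
The upper bound follows from Lemma~\ref{lem_upper}. For the lower bound, consider the run from Lemma~\ref{lem_lower}, and regard a swapped edge as the same edge in a new place. We show that no edge is swapped by two different agents. We can then give each edge to the agent who swaps it, or to either endpoint if nobody does.

Legs remain legs, and the edge of a leg is swapped only by that leg. Spine edges are swapped only in Step~2. Suppose that $v$ swaps the edge $e$ in Step~2 of round $D$, and let $m=\lceil D/2\rceil$. Afterwards $e$ joins the positions $m$ and $m+1$, with $v$ at position $m+1$. If $D$ is odd, then $\lceil (D-1)/2\rceil=m-1$, so Step~2 of round $D-1$ is again a swap of $e$ by $v$. If $D$ is even, then $\lceil (D-1)/2\rceil=m$. Round $D-1$ then leaves $e$ in place and puts $v$ at position~$0$, and round $D-2$ leaves $e$ in place and makes $v$ a leg with edge $e$. In both cases the next agent to swap $e$, if there is one, is $v$.
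\end{proof}

\end{document}
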